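# THE EXACT RATIO ERROR OF THE UNBIASED TOEPLITZ COVARIANCE ESTIMATOR UNDER LONG RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N\times T$ data matrix $X=C_N^{1/2}ZR_T^{1/2}$, where $Z$ has independent Gaussian or spherical rows and $R_T$ is the Toeplitz covariance matrix of a long range dependent process. Averaging the diagonals of $N^{-1}X^*X$ gives an unbiased estimator $\hat R_T$ of $\xi_NR_T$, where $\xi_N=N^{-1}\operatorname{tr}C_N$. Tian and Yao bounded the ratio error $\|R_T^{-1/2}\hat R_TR_T^{-1/2}-\xi_NI\|$ by $O(\log^{3/2}T/\sqrt N)$. We find its exact first order asymptotics as $T\to\infty$, with no restriction on the size of $N$ or $C_N$, when the spectral density is continuous away from its pole. The answer does not depend on the spectral density. For $C_N=I$ it is the positive root of $x-\log(1+x)=N^{-1}\log T$. When $N\gg\log T$ this root is equivalent to $\sqrt{2\log T/N}$, and we prove that no estimator has a smaller constant in the local minimax sense.

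## 1. Introduction

Many methods of high dimensional statistics require observations which are uncorrelated in time. When the data have memory, one first estimates the time covariance and then uses it to whiten them. The precision of the subsequent inference depends on the error made in this first step.

A standard framework is the separable model
$$X=C_N^{1/2}ZR_T^{1/2},\tag{1}$$
where $Z$ is an $N\times T$ noise matrix, $C_N$ describes the dependence between the $N$ sensors, and $R_T=(r_{i-j})$ is a Toeplitz matrix with spectral density $f$. Let $\hat R_T$ be obtained from $S=N^{-1}X^*X$ by replacing each entry with the average of its diagonal. Then $\mathbb E\hat R_T=\xi_NR_T$ with $\xi_N=N^{-1}\operatorname{tr}C_N$. The quality of the whitening is measured by the *ratio error*
$$\Delta:=\|R_T^{-1/2}\hat R_TR_T^{-1/2}-\xi_NI\|.$$

For summable $(r_k)$, Vinogradova, Couillet and Hachem [18] proved that $\hat R_T$ is consistent in spectral norm. Further spectral norm bounds are given in [4, 7], and minimax rates over smoothness classes in [3]. For a long range dependent (LRD) process, $f$ has a pole and $\|R_T\|\to\infty$, so such bounds are not adapted to $\Delta$. This case was treated by Tian and Yao [16, Theorem 2.1]; see also [17]. Assuming $\operatorname{tr}C_N^2\le CN$ and $\|C_N\|\le\kappa_0\log T$, they obtained, for small $x$ and large $N,T$,
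$$\mathbb P(\Delta>x)\le 2T^\beta\exp\Big(-\frac{Nx^2}{KC\log^2T}\Big).\tag{2}$$
This gives $\Delta=O(\log^{3/2}T/\sqrt N)$ when $N\gg\log^3T$.

More precise results exist for some other random Toeplitz matrices. With entries of equal variance, the order of the norm was found by Meckes [9], and the constant by Sen and Virág [15] and, for rectangular matrices, by Onatski [12]. Xiao and Wu [19] found the order of the norm of the biased sample autocovariance matrix of one short memory series. In $\hat R_T$, however, the diagonal at distance $m$ from the corner is an average of only $m$ terms, so about $\log T$ scales are present at once. For Gaussian Hankel matrices with such a variance profile, Nishry and Paquette [11] bound the norm up to an unspecified constant.

In this paper we determine $\Delta$ up to a factor $1+o(1)$. For example, if $C_N=I$ and $f$ is continuous away from its pole, then in probability
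$$\Delta\sim\begin{cases}\sqrt{2\log T/N}&\text{if } N\gg\log T,\\ x_c,\ \text{ where } x_c>0,\ x_c-\log(1+x_c)=1/c,&\text{if } N\sim c\log T,\\ (\log T)/N&\text{if } 1\le N\ll\log T.\end{cases}\tag{3}$$

**Main contributions.** First, we replace (2) by a deviation inequality with an explicit leading term, valid for all $N$, $T$ and $C_N$, and we prove a corresponding lower bound. The two match when $f$ is continuous away from $0$. For the remaining densities allowed in [16], they differ by an explicit factor measuring the discontinuities of $f$. Second, we show that $\hat R_T$ is locally asymptotically minimax, including the constant.

The proofs in [16, 18] bound the error matrix by the supremum of its symbol. Even for white noise, the symbol has variance of order $(\log T)/N$ at each single frequency, so we work with the matrix itself. We cut its diagonals into layers and find a sharp bound for each layer. We then join the layers by Schur complements, with no loss in the constant. Finally, we reduce the LRD case to white noise by approximating $f$ with a sum of nonnegative trigonometric polynomials.

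Several ideas come from earlier work. The bound for one layer combines Maurey's empirical method [13] with the observation of [15] that a few nearby frequencies determine the norm. The Schur complement recursion is of Levinson type, and has the form of the recursion behind Muraki's arcsine law [10]. Lemma 4.3 is a dyadic version of the integral formula for the variance in [16]. Mixtures of Fejér kernels are classical [20, Chapter V]. The lower bounds use Fourier test vectors as in [9, 19], and a hypercube argument as in [8].

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order of Hermitian matrices. For a random variable, $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. On the circle $\mathbb R/2\pi\mathbb Z$, $|\theta|$ is the distance to $0$, $\|\cdot\|_\infty$ is the supremum norm, and integrals refer to the uniform probability measure. We set $\hat\phi(k)=\int\phi(\theta)e^{-\mathrm ik\theta}$ and $\mathcal T_T(\phi)=(\hat\phi(i-j))_{i,j=1}^T$. A vector $u$ is identified with $u(\theta)=\sum_ju_je^{\mathrm ij\theta}$, so that $u^*\mathcal T_T(\phi)u=\int\phi|u|^2$. We use the Fejér kernel and a kernel which dominates it up to a constant:
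$$F_m(\theta)=\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)},\qquad \kappa_m(\theta)=\frac{m}{(1+m|\theta|)^2}.$$
The constant $K$ may change from line to line. The relation $A\lesssim B$ means $A\le KB$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

**Organization.** Section 2 contains the assumptions and the results, and Section 3 an application to signal detection. Theorem 2.1 is proved in Section 4.1 and Proposition 2.3 in Section 4.2.

## 2. The model and main results

**The model and assumptions.** We consider (1) with $N\ge1$ and $T\ge2$ under the following conditions.

**A1** The rows $z_n$ of $Z$ are i.i.d. They are either standard Gaussian or uniform on the sphere of radius $\sqrt T$, in $\mathbb R^T$ or in $\mathbb C^T$.

**A2** $C_N=\operatorname{diag}(c_1,\dots,c_N)$ is nonnegative and nonzero.

**A3** $R_T=\mathcal T_T(f)$, where $f$ is even, bounded outside every neighborhood of $0$, and $f_0:=\operatorname{ess\,inf}f>0$.

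**A4** $f$ is regularly varying at $0$ with index $-a$, where $0<a<1$.

These are the assumptions of [16, Theorem 2.1] without the two bounds on $C_N$. For Gaussian rows, $C_N$ need not be diagonal, by rotation invariance, provided it is real when $Z$ is real.

We may assume that $f\ge f_0$ everywhere. Fix $0<a_1<a<a_2<1$. By A3 and Potter's bounds [2, Theorem 1.5.6],
$$(y/x)^{a_1}\lesssim f(x)/f(y)\lesssim(y/x)^{a_2},\qquad 0<x\le y\le\pi.\tag{4}$$
Define
$$\omega(f):=\sup_{\theta\ne0}\ \lim_{\delta\downarrow0}\frac{\operatorname{ess\,sup}_{|x-\theta|<\delta}f(x)}{\operatorname{ess\,inf}_{|x-\theta|<\delta}f(x)}.$$
This number is finite by (4), and it equals $1$ if $f$ is continuous away from $0$.

The size of the error will be given by the function
$$\Gamma_N(t):=\inf_{0<\lambda<N/\|C_N\|}\frac{t+\Lambda(\lambda)}{\lambda},\qquad \Lambda(\lambda):=-\sum_{n=1}^N\Big[\frac{\lambda c_n}N+\log\Big(1-\frac{\lambda c_n}N\Big)\Big].$$
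By Lemma 4.1 below,
$$\frac{\max\{\sqrt{2t\operatorname{tr}C_N^2},\ t\|C_N\|\}}{N}\le\Gamma_N(t)\le\frac{\sqrt{2t\operatorname{tr}C_N^2}+t\|C_N\|}{N}.\tag{5}$$
For $C_N=I$, differentiation shows that $\Gamma_N(t)$ is the positive root of $x-\log(1+x)=t/N$.

**Main results.**

**Theorem 2.1.** *Assume A1–A4 and let $\varepsilon>0$. There is a constant $K$, depending only on $f$ and $\varepsilon$, such that the following holds for all $N$, $T$ and $C_N$.*

*(i) For every $t\ge1$,*
$$\mathbb P\Big(\Delta>(\omega(f)+\varepsilon)\,\Gamma_N(\log T)+K\,\Gamma_N(t)\Big)\le e^{-t}.$$

*(ii) With probability at least $1-K/T$,*
$$\Delta\ge\lambda_{\max}(R_T^{-1/2}\hat R_TR_T^{-1/2})-\xi_N\ge(1-\varepsilon)\,\Gamma_N(\log T).$$

**Corollary 2.2.** *Assume also that $f$ is continuous away from $0$. Let $T\to\infty$, with $N$ and $C_N$ depending on $T$ in any way. Then*
$$\Delta/\Gamma_N(\log T)\longrightarrow1$$
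*in probability and in $L^p$ for all $p<\infty$. In particular (3) holds, and $\Delta\sim N^{-1}\sqrt{2\operatorname{tr}C_N^2\,\log T}$ whenever $\operatorname{tr}C_N^2\gg\|C_N\|^2\log T$.*

*Proof.* By (5), $\Gamma_N(t)=o(\Gamma_N(\log T))$ for $t=\sqrt{\log T}$. This gives convergence in probability. By (i) and (5), the ratio is bounded in every $L^p$. ∎

**Remark 2.1.** Using (i) with $t\ge\log T$ and (5), we get under A1–A4, for all $x>0$ and $T\ge3$,
$$\mathbb P(\Delta>x)\le T\exp\Big(-\frac1K\min\Big\{\frac{N^2x^2}{\operatorname{tr}C_N^2},\frac{Nx}{\|C_N\|}\Big\}\Big).$$
This implies (2). Moreover, by (i) and (ii), $\Delta\to0$ in probability as $T\to\infty$ if and only if $\Gamma_N(\log T)\to0$. For $C_N=I$ this means $N\gg\log T$.

The next result shows that another estimator cannot improve the constant $\sqrt2$.

**Proposition 2.3.** *Under the assumptions of Corollary 2.2, let the rows be Gaussian, $C_N=I$ and $N\gg\log T$. Let $\eta_T\to0$ with $\eta_T\ge\sqrt{2\log T/N}$. Let $\mathcal U_T$ be the set of Hermitian Toeplitz matrices $R$, real if $Z$ is real, such that $(1-\eta_T)R_T\preceq R\preceq(1+\eta_T)R_T$. Then*
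$$\inf_{\tilde R}\sup_{R\in\mathcal U_T}\mathbb E_R\|R^{-1/2}\tilde RR^{-1/2}-I\|\sim\sup_{R\in\mathcal U_T}\mathbb E_R\|R^{-1/2}\hat R_TR^{-1/2}-I\|\sim\sqrt{\frac{2\log T}N},$$
*where $\mathbb E_R$ refers to $X=ZR^{1/2}$ and the infimum is over all estimators.*

## 3. Application to signal detection

Let $Z$ be complex Gaussian and $C_N=\sigma^2(I+A_N)$, where $A_N\succeq0$ has a fixed finite list of nonzero eigenvalues. We compare the whitened matrix with its ideal counterpart:
$$\tilde S=T^{-1}X\hat R_T^{-1}X^*,\qquad S^w=T^{-1}C_N^{1/2}ZZ^*C_N^{1/2}.$$
Eigenvalues are listed in decreasing order.

**Corollary 3.1.** *Let $f$ be as in Corollary 2.2, $N\gg\log T$, $\varepsilon>0$ and $\delta=(1+\varepsilon)\sqrt{2\log T/N}$. With probability tending to one, $\hat R_T$ is positive definite and*
$$|\xi_N\lambda_i(\tilde S)-\lambda_i(S^w)|\le\delta\,\lambda_i(S^w)\quad\text{for all } i.$$
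*If $N/T\to c\in(0,\infty)$, the test which rejects $A_N=0$ when $\lambda_1(\tilde S)>(1+\delta)(1+\sqrt{N/T})^2$ has level tending to $0$. Its power tends to $1$ when $\|A_N\|>\sqrt c$.*

*Proof.* By Corollary 2.2, $\delta':=\Delta/\xi_N\sim\sqrt{2\log T/N}$ in probability. When $\delta'<1$ we have $(1+\delta')^{-1}S^w\preceq\xi_N\tilde S\preceq(1-\delta')^{-1}S^w$, which proves the first claim. Now use this claim with $\varepsilon/2$. If $A_N=0$, then $\lambda_1(S^w)/\xi_N=(1+\sqrt{N/T})^2+O_{\mathbb P}(N^{-2/3})$; see [6]. If $\beta=\|A_N\|>\sqrt c$, then $\lambda_1(S^w)/\xi_N\to(1+\beta)(1+c/\beta)>(1+\sqrt c)^2$ by [1]. ∎

The test in [16] needs a margin much larger than $\log^{3/2}N/\sqrt N$. The margin here is explicit and does not involve $f$.

**Open questions.** We have not determined the constant when $\omega(f)>1$; Theorem 2.1 only places it between $1$ and $\omega(f)$. The fluctuations of $\Delta$ around $\Gamma_N(\log T)$ are also left open.

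## 4. Proof of main results

### 4.1. Proof of Theorem 2.1

#### 4.1.1. Preliminaries

Both $\Delta$ and $\Gamma_N$ are homogeneous of degree one in $C_N$. We put $b_n=c_n/N$, assume $\sum b_n^2=1$, and write $\gamma=\max b_n\le1$ and $\Gamma=\Gamma_N$. Then
$$\Lambda(\lambda)=\sum_{j\ge2}\frac{\lambda^j}j\sum_nb_n^j,\qquad|\lambda|<1/\gamma.\tag{6}$$

**Lemma 4.1.** *The function $\Gamma$ is increasing and concave, and $\max(\sqrt{2t},\gamma t)\le\Gamma(t)\le\sqrt{2t}+\gamma t$. Hence it is subadditive, and $c\,\Gamma(t)\le\Gamma(ct)\le2\sqrt c\,\Gamma(t)$ for $0\le c\le1$. Moreover*
$$\Gamma(t+s)^2\ge\Gamma(t)^2+2s,\qquad s,t\ge0.\tag{7}$$

*Proof.* $\Gamma$ is an infimum of increasing affine functions. The bounds follow from $\lambda^2/2\le\Lambda(\lambda)\le\lambda^2/(2-2\gamma\lambda)$, taking $1/\lambda=\gamma+(2t)^{-1/2}$ for the upper one. For $t>0$ the infimum is attained at the unique root $\lambda_t$ of $\lambda\Lambda'-\Lambda=t$. Thus $\Gamma(t)=\Lambda'(\lambda_t)\ge\lambda_t$ and $\Gamma'(t)=1/\lambda_t$, so $(\Gamma^2)'\ge2$. ∎

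We call $W=\sum_nb_n(\mathcal P(y_n)-\mathbb E\mathcal P(y_n))$ a *quadratic variable* if the $y_n$ are i.i.d. centered Gaussian vectors and $\mathcal P$ is a quadratic form, possibly complex valued, in their real and imaginary parts.

**Lemma 4.2.** *(a) A real quadratic variable satisfies $\mathbb P(|W|>\|W\|_2\Gamma(2t)/\sqrt2)\le2e^{-t}$. Every quadratic variable satisfies $\|W\|_p\lesssim\Gamma(p)\|W\|_2$ for $p\ge1$.*

*(b) If $y_n$ is circular complex Gaussian with covariance $\preceq I$, and $\mathcal P(y)=y^*Ay$ with $A$ Hermitian, then $\mathbb P(|W|>\|A\|_F\Gamma(t))\le2e^{-t}$.*

*(c) If $W=\sum b_n(\mathcal E_n-1)$ with i.i.d. standard exponential $\mathcal E_n$, then $\mathbb P(W\ge\Gamma(t-1-\log t))\ge e^{-t}$ for $t>1$.*

*Proof.* By (6), $\Lambda(\sigma\lambda)\le\sigma^2\Lambda(\lambda)$ for $|\sigma|\le1$ and $\lambda\geq 0$. In (a), diagonalize and rescale so that $W=\sum_{n,i}b_n\sigma_i(G_{ni}^2-1)$, with independent standard real Gaussians and $\sum\sigma_i^2=1$. Then $\|W\|_2=\sqrt2$ and
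$$\log\mathbb Ee^{\pm\lambda W}=\tfrac12\sum_i\Lambda(\pm2\sigma_i\lambda)\le\tfrac12\Lambda(2\lambda).$$
Chernoff's inequality gives the tail bound. The moment bound follows from $\Gamma(2t)\le(1+2t/p)\Gamma(p)$. In (b), take $\|A\|_F=1$. Then $W=\sum b_n\sigma_i(\mathcal E_{ni}-1)$ with $\sum\sigma_i^2\le1$, so $\log\mathbb Ee^{\pm\lambda W}\le\Lambda(\lambda)$.

In (c), $W$ has a log-concave density, and hence a log-concave survival function [14]. Choose $x$ with $\mathbb P(W>x)=e^{-t}$. A supporting line gives $\lambda>0$ such that $\mathbb P(W>z)\le e^{-t-\lambda(z-x)}$ for all $z$. So $W$ is stochastically dominated by $x+(\mathcal E_1-t)/\lambda$. For $\lambda'=(1-1/t)\lambda$ we obtain
$$\log\mathbb Ee^{\lambda'W}\le\lambda'x-(t-1-\log t).$$
In particular $\lambda'<1/\gamma$, the left side is $\Lambda(\lambda')$, and $x\ge\Gamma(t-1-\log t)$. ∎

We also use three classical facts.

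- *Hypercontractivity* [5, Chapter 5]: a polynomial $V$ of degree at most $8$ in jointly Gaussian variables satisfies $\|V\|_p\lesssim p^4\|V\|_2$ for $p\ge2$.
- *Bernstein's inequality* [20]: on trigonometric polynomials of degree $m$, differentiation has norm at most $m$ in $L^1$ and in $L^\infty$.
- *The Fejér–Riesz theorem*: a nonnegative trigonometric polynomial of degree $m$ equals $|w|^2$ for some $w\in\mathbb C^{m+1}$.

All our Gaussian processes will be built from one noise. Let $(\zeta_{n,j})_{n\le N,\,j\in\mathbb Z}$ be i.i.d. standard Gaussian, real or complex according to $Z$. For a real function $\chi\in L^2$, the sequence $\zeta^\chi_{n,j}=\sum_l\hat\chi(j-l)\zeta_{n,l}$ is stationary with spectral density $\chi^2$. For $0\le k<T$ and a set of integers $I\subset[1,T)$, put
$$e_k^\chi=\frac1{T-k}\sum_nb_n\sum_{j=1}^{T-k}\Big(\zeta^\chi_{n,j+k}\overline{\zeta^\chi_{n,j}}-\mathbb E\,\zeta^\chi_{n,j+k}\overline{\zeta^\chi_{n,j}}\Big),$$
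$$\psi_I^\chi(\theta)=\sum_{m\in I}e^\chi_{T-m}e^{-\mathrm im\theta},\qquad\phi_I^\chi(\theta)=2\operatorname{Re}\big(e^{\mathrm iT\theta}\psi^\chi_I(\theta)\big).$$
We omit $\chi$ when $\chi=1$. In that case the $e_k$, $k\ge1$, are orthogonal, with $\mathbb E|e_k|^2=1/(T-k)$.

The covariances $\mathbb E\zeta^\chi_{n,i}\overline{\zeta^{\chi'}_{n,j}}$ are Fourier coefficients of $\chi\chi'$. The quantities $\mathbb E\zeta^\chi_{n,i}\zeta^{\chi'}_{n,j}$ vanish for complex noise, and are Fourier coefficients of $\chi(x)\chi'(-x)$ for real noise. So, in both cases, $\zeta^{\mathbb 1_U}$ is circular if $U\cap(-U)$ is null, and it is independent of $\zeta^{\mathbb 1_{U'}}$ if $U'\cap(U\cup-U)$ is null.

**Lemma 4.3.** *Let $M\ge1$ and $\lambda\in\mathbb R$. If $I\subset[M,2M]$ is an interval of integers, then $\Psi=\psi_I^\chi-\lambda\psi_I$ satisfies*
$$\|\Psi(\theta)\|_2^2+M^{-2}\|\Psi'(\theta)\|_2^2\lesssim\iint|\chi(x)\chi(y)-\lambda|^2\,\kappa_M(x-\theta)\kappa_M(y-x)\,dx\,dy.\tag{8}$$
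*If $I\subset[M,T)$ is any interval and $\chi$ is the indicator of a set containing the open arc of length $\tau$ centered at $\theta$, then*
$$\|\psi_I^\chi(\theta)-\psi_I(\theta)\|_2\lesssim(M\tau)^{-1/2}.\tag{9}$$
*The constants are absolute.*

The proof is given in Section 4.1.6.

#### 4.1.2. White noise: one layer of diagonals

The main step is the following bound for white noise. It allows the matrix to be slightly larger than $T$, which will be needed in the LRD case.

**Proposition 4.4.** *For each $\varepsilon\in(0,1)$ there is $t_0=t_0(\varepsilon)$ with the following property. Let $1\le D<T$ and $0\le d\le D$ be integers, and let $T'=T+d$. For $t\ge t_0$, with probability at least $1-e^{-t}$,*
$$\|\mathcal T_{T'}(\phi_{[D,T)})\|\le(1+\varepsilon)\sqrt{1+d/D}\ \Gamma(\log T'+2t).$$

Put $L=\log T'+2t$ and $B=L^{1/4}$. In this subsection and the next, $L$ is large, and $o(\cdot)$ refers to $L\to\infty$, uniformly in all other parameters except $\varepsilon$. Note that $\sqrt{2L}\le\Gamma(L)\lesssim L$.

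Let $\vartheta=(1+d/D)^{-1/2}$ and $H=\vartheta\,\mathcal T_{T'}(\phi_{[D,T)})$. The entries of $H$ at lag $k\ge1$ are $h_k=\vartheta e_k\mathbb 1_{k\le T-D}$, and
$$\frac{\vartheta^2}{T-k}\le\frac1{T'-k}\qquad(k\le T-D).\tag{10}$$
A *layer* is a set of lags $\mathcal K=\{k:m_-\le T'-k<m_+\}$, where $1\le m_-<m_+\le T'$ and $m_+\le e^{3B}m_-$. For a given layer, put
$$h(\theta)=\sum_{k\in\mathcal K}h_ke^{\mathrm ik\theta},\qquad H_{\mathcal K}=\mathcal T_{T'}(2\operatorname{Re}h),\qquad\tau=L^{10}/m_-,$$
and define $h^\chi$ in the same way from $e_k^\chi$. We have
$$\mathbb E|h(\theta)|^2\le\sum_{k\in\mathcal K}\frac1{T'-k}\le\log\frac{m_+}{m_-}+1\le4B.\tag{11}$$
The nonzero terms of $h$ satisfy $T-k\ge m_-/2$. Hence, for $\chi$ as in (9),
$$\|h^\chi(\theta)-h(\theta)\|_2\lesssim L^{-5}.\tag{12}$$

**Lemma 4.5.** *For each layer, the following holds outside an event of probability $e^{-t-\sqrt L}$.*

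*(a) $\|H_{\mathcal K}\|\le\Gamma(\log m_++2t)+o(\Gamma(L))$.*

*(b) If $m_-\ge e^{B/2}$, every unit vector $w$ supported on at most $m_-L^{-30}$ consecutive indices satisfies*
$$\int|h|^2|w|^2\le\log(m_+/m_-)+K,\qquad\int|h|^4|w|^2\le KB^2.$$

*Proof.* Since $t\le L/2$, we may discard a bounded number of events of probability $e^{-L}$.

*Step 1: discretization.* Cut the circle into $O(m_+L)$ equal arcs of length at most $1/(m_+L)$. Divide each arc into $O(L)$ cells, on each of which $T'\theta$ stays in an arc of length $1/L$ modulo $2\pi$. Choose one point in each nonempty cell. Let $\mathcal N$ be the set of these points, and $\theta^\circ$ the point in the cell of $\theta$. Then $|\mathcal N|\lesssim m_+L^2$, and
$$|e^{\mathrm ik\theta}-e^{\mathrm ik\theta^\circ}|\le2/L\quad(k\in\mathcal K),\qquad|h(\theta)-h(\theta^\circ)|\le2\|h\|_\infty/L.\tag{13}$$
The second bound follows from Bernstein's inequality for $e^{-\mathrm iT'\theta}h$, whose degree is less than $m_+$. Thus $\|h\|_\infty\le2\max_{\mathcal N}|h|$.

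Let $\chi_\pm$ be the indicator of $\pm(0,\pi)$. By (11), (12), Lemma 4.2(a) and a union bound, we may assume that
$$\|h\|_\infty\lesssim\sqrt B\,\Gamma(L),\qquad|h^{\chi_\pm}-h|\le1\ \text{ on }\mathcal N\cap\pm[\tau,\pi-\tau].\tag{14}$$

*Step 2: clusters of frequencies.* For a signed measure $\mu$ on the circle, define the Hilbert seminorm
$$\|\mu\|_*^2=2\sum_{k\in\mathcal K}\frac{|\int e^{\mathrm ik\theta}d\mu|^2}{T'-k}.$$
The variable $W^\chi=\int2\operatorname{Re}h^\chi\,d\mu$ is quadratic, with $y_n=(\zeta^\chi_{n,j})_{j=1}^T$ and $\mathcal P(y)=y^*Ay$. Here $A$ is Hermitian Toeplitz, and $\|A\|_F\le\|\mu\|_*$ by (10).

Let $s=\lceil\sqrt L\rceil$. A *cluster* is a tuple $(\theta_1,\dots,\theta_s)\in\mathcal N^s$ with $|\theta_i-\theta_1|\le\tau$ for all $i$. It is *exceptional* if $\theta_1$ is within $2\tau$ of $\{0,\pi\}$. An arc of length $4\tau$ contains $O(L^{12}e^{3B})$ points of $\mathcal N$, and $sB=o(L)$. So there are at most $m_+e^{o(L)}$ clusters, of which at most $e^{o(L)}$ are exceptional.

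Let $\mu$ be the empirical measure of a cluster. If the cluster is not exceptional, it lies in one of the sets $\pm[\tau,\pi-\tau]$. We then apply Lemma 4.2(b) to $W^{\chi_\pm}$ at level $\log m_++t+o(L)$, and use (14). If it is exceptional, we apply Lemma 4.2(a) to $W^1$ at level $t+o(L)$, using $\|W^1\|_2\le\sqrt2\|A\|_F$. Outside an event of probability $\frac12e^{-t-\sqrt L}$, we obtain for all clusters
$$\Big|\int2\operatorname{Re}h\,d\mu\Big|\le\|\mu\|_*\,\Gamma\big(\log m_++2t+o(L)\big)+2.\tag{15}$$

*Step 3: proof of (a).* Fix a realization satisfying (14) and (15), and a unit vector $u\in\mathbb C^{T'}$. Let $\nu=1+\lfloor m_-/L\rfloor$. We introduce auxiliary random variables, with expectation $\mathsf E$. Let $(\eta,\theta_1)$ have density $|u(\theta_1)|^2F_\nu(\theta_1-\eta)$. Given $\eta$, let $\theta_1,\dots,\theta_s$ be i.i.d., and let $\mu$ be their empirical measure. Each $\theta_i$ has density $|u|^2$, so
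$$u^*H_{\mathcal K}u=\mathsf E\int2\operatorname{Re}h\,d\mu.$$

Given $\eta$, the density of $\theta_i$ is $|w|^2$ for a unit vector $w\in\mathbb C^{T'+\nu-1}$. For $k\in\mathcal K$, the sum $\int e^{\mathrm ik\theta}|w|^2=\sum_jw_j\bar w_{j+k}$ has at most $(1+1/L)(T'-k)$ terms. The Cauchy–Schwarz inequality therefore gives
$$\big\||w|^2d\theta\big\|_*^2\le2\Big(1+\frac1L\Big)\sum_{k\ge1}\sum_j|w_j|^2|w_{j+k}|^2\le1+\frac1L.$$
By (11), a point mass has squared seminorm at most $8B$. Conditional independence then gives $\mathsf E\|\mu\|_*^2\le1+1/L+8B/s$. By (13), the empirical measure $\mu^\circ$ of $(\theta_i^\circ)$ satisfies $\|\mu^\circ-\mu\|_*\lesssim\sqrt B/L$. Hence $\mathsf E\|\mu^\circ\|_*\le1+o(1)$.

Each $\theta_i-\eta$ has density $F_\nu$, so $|\theta_i-\eta|>\tau/4$ with probability $O(1/(\nu\tau))=O(L^{-9})$. Thus $(\theta_i^\circ)$ is a cluster except with probability $O(L^{-8})$. By (13) and (15),
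$$|u^*H_{\mathcal K}u|\le(1+o(1))\,\Gamma\big(\log m_++2t+o(L)\big)+2+K\|h\|_\infty/L.$$
Now (a) follows from (14) and Lemma 4.1.

*Step 4: proof of (b).* Let $P=\lceil L^{10}\rceil$, so that $P\tau=o(1)$. For $p\in\{2,4\}$ put
$$V_p(\theta)=\frac1P\sum_{j=1}^P|h(\theta+j\tau)|^p.$$
Fix $\theta$, and let $U_j$ be the open arc of length $\tau$ centered at $\theta+j\tau$. Replace $h$ by $h^{\mathbb 1_{U_j}}$ in the $j$th term. By (11), (12), Lemma 4.2(a) and Hölder's inequality, this changes $V_p(\theta)$ by $O(B^{3/2}L^{-5})$ in $L^2(\mathbb P)$.

The arcs $U_j$ are disjoint, and $-U_j$ meets at most two of them. So each new term is correlated with at most three terms, and it has variance $O(B^4)$. It follows that $\|V_p(\theta)-\mathbb EV_p(\theta)\|_2\lesssim B^2L^{-5}=L^{-9/2}$. Hypercontractivity and Markov's inequality for the moment of order $L$ give
$$\mathbb P\big(V_p(\theta)>\mathbb EV_p(\theta)+1\big)\le(KL^{-1/2})^L\le e^{-4L}.$$
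The function $V_p$ is a nonnegative trigonometric polynomial of degree at most $2e^L$. We take a union bound over $\lceil e^{2L}\rceil$ equally spaced points and apply Bernstein's inequality. With (11), this shows that outside an event of probability $e^{-L}$,
$$\|V_2\|_\infty\le\log(m_+/m_-)+3,\qquad\|V_4\|_\infty\lesssim B^2.$$
Finally, $|w|^2$ has degree at most $m_-L^{-30}$. A translation by at most $P\tau$ thus changes it by at most $2L^{-10}$ in $L^1$. Therefore
$$\int|h|^p|w|^2\le\int V_p|w|^2+2L^{-10}\|h\|_\infty^p\le\|V_p\|_\infty+o(1),$$
where we used (14). ∎

#### 4.1.3. White noise: joining the layers

We now prove Proposition 4.4. Let $J=\lfloor B^{-1}\log T'\rfloor$. If $J\le1$, all lags form one layer and Lemma 4.5(a) suffices. Suppose that $J\ge2$.

Let $Q=\lfloor L^{1/5}\rfloor$, so that $L^{30Q}\le e^{B/2}$. For each integer $0\le q<Q$, the numbers
$$m_0=1,\qquad m_\ell=e^{\ell B}L^{-30q}\quad(1\le\ell<J),\qquad m_J=T'$$
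divide the lags into $J$ layers. There are at most $L$ layers in total. With probability at least $1-e^{-t}$, the conclusions of Lemma 4.5 hold for all of them. The rest of the argument is deterministic.

Let $\delta(i)=\min(i,T'+1-i)$. The $Q$ sets
$$\mathcal G_q=\{i:\ m_\ell L^{-30}\le\delta(i)<m_\ell\text{ for some }1\le\ell<J\}$$
are disjoint. Thus every unit vector has norm at most $Q^{-1/2}$ on one of them. Deleting these coordinates changes its quadratic form by at most $2Q^{-1/2}\|H\|$. It is therefore enough to prove that, for each $q$ and each $u$ vanishing on $\mathcal G_q$ with $\|u\|\le1$,
$$|u^*Hu|\le\big((1+\varepsilon)^2+o(1)\big)\Gamma(L).\tag{16}$$
Indeed, the same bound then holds for $\|H\|$, and we conclude by decreasing $\varepsilon$.

Write $H=\sum_{\ell=1}^JH_\ell$ according to the layers. Let $u_\ell$ be the restriction of $u$ to $\{m_{\ell-1}\le\delta(i)<m_\ell\}$, and let $v_\ell=u_1+\dots+u_\ell$. Since $T'-|i-j|\ge\max(\delta(i),\delta(j))$, we have $u^*H_\ell u=v_\ell^*H_\ell v_\ell$. Set
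$$\lambda_\ell=(1+\varepsilon)\,\Gamma(\log m_\ell+2t+\varepsilon L).$$
By Lemmas 4.1 and 4.5(a),
$$\lambda_\ell-\|H_\ell\|\ge\varepsilon\,\Gamma(\varepsilon L)-o(\Gamma(L))\ge\varepsilon^2\sqrt L.\tag{17}$$

Let $2\le\ell<J$, and let $h$ be the polynomial of the $\ell$th layer. The vector $v=v_{\ell-1}$ is supported on $\{\delta(i)<m_{\ell-1}L^{-30}\}$. Split it into its left and right parts $v'$ and $v''$. The lags of the layer satisfy
$$T'/2<T'-m_\ell<k\le T'-m_{\ell-1}.$$
Two indices at the same end of the support of $v$ are closer than all these lags, and two indices at opposite ends are farther apart. Hence $v^*H_\ell v=0$.

The same inequalities show that $H_\ell v'=hv'$ and $H_\ell v''=\bar hv''$ as polynomials, with no truncation, and that these two vectors have disjoint supports. By Lemma 4.5(b), the vector $z=H_\ell v$ satisfies
$$\|z\|^2\le(B+K)\|v\|^2,\qquad\|H_\ell z\|^2\le4\int|h|^2|z|^2\lesssim B^2\|v\|^2.\tag{18}$$
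Completing the square gives
$$u^*H_\ell u=u_\ell^*H_\ell u_\ell+2\operatorname{Re}u_\ell^*z\le\lambda_\ell\|u_\ell\|^2+z^*(\lambda_\ell-H_\ell)^{-1}z.$$
By (17) and (18),
$$z^*(\lambda_\ell-H_\ell)^{-1}z=\frac{\|z\|^2+z^*(\lambda_\ell-H_\ell)^{-1}H_\ell z}{\lambda_\ell}\le\frac{B+K+K\varepsilon^{-2}B^{3/2}L^{-1/2}}{\lambda_\ell}\|v\|^2\le\frac{(1+\varepsilon)B}{\lambda_\ell}\|v\|^2.$$
On the other hand, (7) gives $\lambda_\ell^2-\lambda_{\ell-1}^2\ge2(1+\varepsilon)^2B$, and so $\lambda_\ell-\lambda_{\ell-1}\ge(1+\varepsilon)B/\lambda_\ell$. We conclude that
$$u^*H_\ell u\le\lambda_\ell\|v_\ell\|^2-\lambda_{\ell-1}\|v_{\ell-1}\|^2,\qquad2\le\ell<J.\tag{19}$$

For the first layer, $u^*H_1u\le\lambda_1\|v_1\|^2$ by (17). For the last one, (17) and Lemma 4.5(b) give
$$u^*H_Ju\le\lambda_J\|u_J\|^2+3\|H_Jv_{J-1}\|\le\lambda_J\|u_J\|^2+K\sqrt B.$$
The inequalities (19) telescope, and we get
$$u^*Hu\le\lambda_{J-1}\|v_{J-1}\|^2+\lambda_J\|u_J\|^2+K\sqrt B\le(1+\varepsilon)^2\Gamma(L)+K\sqrt B.$$
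The same argument applies to $-H$. This proves (16) and Proposition 4.4. ∎

#### 4.1.4. From white noise to long range dependence

Fix $\varepsilon\in(0,1)$ and $\omega'=\omega(f)+\varepsilon$. Constants may now depend on $f$ and $\varepsilon$. The next two lemmas are proved in Section 4.1.6.

**Lemma 4.6.** *There are an integer $d_0$ and even nonnegative trigonometric polynomials $p_r$, $r\ge0$, of degree at most $d_02^r$, such that $g=\sum_rp_r$ satisfies $f\le g\le\omega'f$ almost everywhere. Moreover, for all $\theta\ne0$,*
$$g(\theta)\asymp f(\theta),\qquad p_r(\theta)\lesssim g(\theta)\min\Big(2^r|\theta|,\frac1{2^r|\theta|}\Big)^{a_1},\qquad\sum_r|p_r'(\theta)|\lesssim\frac{g(\theta)}{|\theta|}.\tag{20}$$

Fix an integer $j_0$ with $d_02^{-j_0}\le\varepsilon$. For $0\le j\le\log_2T$, put
$$I_j=[2^j,2^{j+1})\cap[1,T),\qquad g_j=\sum_{r\le j-j_0}p_r,\qquad\rho_j=\psi_{I_j}^{\sqrt g}-g_j\psi_{I_j}.$$

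**Lemma 4.7.** *There is $\alpha>0$ such that, for all $\theta\ne0$ and $s=2^j|\theta|$,*
$$\|\rho_j(\theta)\|_2\lesssim g(\theta)\min(s,1/s)^\alpha,\qquad|\theta|\,\|\rho_j'(\theta)\|_2\lesssim g(\theta)(1+s).$$

We first treat Gaussian rows with covariance $G=\mathcal T_T(g)$. Their error matrix has the law of $E=\mathcal T_T(\phi)$, where
$$\phi=e_0^{\sqrt g}+\phi^{\sqrt g}_{[1,T)}=\sum_{r:\,2^{r+j_0}<T}p_r\,\phi_{[2^{r+j_0},T)}+\rho,\qquad\rho=e_0^{\sqrt g}+2\operatorname{Re}\Big(e^{\mathrm iT\theta}\sum_j\rho_j\Big).\tag{21}$$

*The remainder.* Let $U$ be one of the arcs $\pm[2^{-i-1}\pi,2^{-i}\pi]$, $i\ge0$. The supremum of $|\rho_j|^p$ on $U$ is at most its mean over $U$ plus $2\pi p\int_U|\rho_j|^{p-1}|\rho_j'|$. By (4), $g$ varies by a bounded factor on $U$. For $p\ge2+2/\alpha$, Hölder's inequality and Lemmas 4.2(a) and 4.7 give
$$\mathbb E\sup_U|\rho_j/g|^p\le(K\Gamma(p))^p\,2^{-(\alpha(p-1)-1)|i-j|}\le\big(K\Gamma(p)\,2^{-\alpha|i-j|/2}\big)^p.$$
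We sum over $j$ by Minkowski's inequality, and then sum the $p$th powers over the arcs. The terms with $i>\log_2T$ decrease geometrically. Since also $\|e_0^{\sqrt g}\|_2\lesssim1$ and $g\gtrsim1$, we obtain
$$\Big\|\sup_{\theta\ne0}|\rho|/g\Big\|_p\lesssim\Gamma(p)\,(\log2T)^{1/p}.\tag{22}$$

*The main term.* For $u\in\mathbb C^T$, the Fejér–Riesz theorem gives $p_r|u|^2=|w|^2$ with $w\in\mathbb C^{T+d_02^r}$. Hence
$$\Big|\int p_r\,\phi_{[2^{r+j_0},T)}|u|^2\Big|\le\big\|\mathcal T_{T+d_02^r}(\phi_{[2^{r+j_0},T)})\big\|\int p_r|u|^2.\tag{23}$$
The norm on the right is covered by Proposition 4.4, with $d/D\le\varepsilon$.

Let $t\ge1$ and $t'=t+\log\log2T+K_0$, with $K_0$ large. Apply Proposition 4.4 at level $t'$ to each of the at most $\log_2T$ values of $r$. Apply also Markov's inequality to (22) with $p=t'$. Since $\sum_r\int p_r|u|^2\le u^*Gu$, (21) and (23) show that, with probability at least $1-e^{-t}$,
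$$\|G^{-1/2}EG^{-1/2}\|\le(1+\varepsilon)^2\Gamma(\log2T+2t')+K\Gamma(t')\le(1+4\varepsilon)\Gamma(\log T)+K\Gamma(t).$$
In the last step we used subadditivity, and the fact that $\Gamma(t'-t)$ is $o(\Gamma(\log T))$ as $T\to\infty$ and $O(\Gamma(1))$ for bounded $T$. Integrating this tail bound, we get for all $p\ge1$
$$\Big\|\big(\|G^{-1/2}EG^{-1/2}\|-(1+4\varepsilon)\Gamma(\log T)\big)_+\Big\|_p\le K\Gamma(p).\tag{24}$$

*Return to the original model.* Let $R$ be any Toeplitz matrix with $0\preceq R\preceq G$, real if $Z$ is real. Let $y_n,y_n'$ be independent standard Gaussian vectors. Realize the rows of $Z$ as $z_n^*=y_n$ or $z_n^*=\sqrt T\,y_n/\|y_n\|$, according to A1. The vector $x_n=R^{1/2}y_n+(G-R)^{1/2}y_n'$ is Gaussian with covariance $G$, and in both cases
$$\mathbb E[x_nx_n^*-G\mid Z]=R^{1/2}z_n^*z_nR^{1/2}-R.$$
Thus the error matrix of the model with covariance $R$ is the conditional expectation of a copy of $E$. By Jensen's inequality, it also satisfies (24).

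Take $R=R_T$. Since $G\preceq\omega'R_T$, we have $\Delta\le\omega'\|G^{-1/2}(\hat R_T-\xi_NR_T)G^{-1/2}\|$. Markov's inequality with $p=t$ proves Theorem 2.1(i), after decreasing $\varepsilon$. ∎

#### 4.1.5. The lower bound

We may assume that $\varepsilon$ is small and $T$ is large. For $0<k<T/2$, let $v_k=T^{-1/2}(e^{-2\pi\mathrm ijk/T})_{j=1}^T$ and
$$\sigma_k=v_k^*R_Tv_k=(F_T*f)(2\pi k/T).$$
If $|2\pi k/T-\theta|\le2\pi/T$, then $F_T(\cdot-2\pi k/T)\lesssim\kappa_T(\cdot-\theta)$. So $\sigma_k\to f(\theta)$ along such $k$ at every Lebesgue point $\theta$ of $f$. The set $\{f<(1+\varepsilon)f_0\}$ has positive measure in $(0,\pi)$. By Fatou's lemma, there is $c>0$ such that, for large $T$,
$$\mathcal A=\{0<k<T/2:\ \sigma_k\le(1+\varepsilon)f_0\}\quad\text{satisfies}\quad|\mathcal A|\ge cT.\tag{25}$$
Diagonal averaging is the orthogonal projection onto Toeplitz matrices, and $v_kv_k^*$ is Toeplitz. Therefore $v_k^*\hat R_Tv_k=v_k^*Sv_k$.

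Suppose first that the rows are Gaussian. We can realize $R_T^{1/2}z_n^*$ as $\sqrt{f_0}\,y_n+(R_T-f_0I)^{1/2}y_n'$. For $k\in\mathcal A$ this gives
$$v_k^*(\hat R_T-\xi_NR_T)v_k=f_0(W_k+W_k'),\qquad W_k=\sum_nb_n(|v_k^*y_n|^2-1),$$
where $W_k'$ is a quadratic variable with $\|W_k'\|_2\le K_1\sqrt\varepsilon$. Here and below $K_1,K_2$ are absolute constants.

For real as well as complex noise, the variables $|v_k^*y_n|^2$ are i.i.d. standard exponential. By Lemma 4.2(c) with $t=(1-\varepsilon)\log T$,
$$\mathbb P\Big(\max_{k\in\mathcal A}W_k<(1-2\varepsilon)\Gamma(\log T)\Big)\le(1-T^{\varepsilon-1})^{cT}\le e^{-cT^\varepsilon}.$$
By Lemma 4.2(a), $\max_{\mathcal A}|W_k'|\le K_2\sqrt\varepsilon\,\Gamma(\log T)$ with probability at least $1-1/T$. Hence, with probability $1-O(1/T)$,
$$\max_{k\in\mathcal A}\frac{v_k^*(\hat R_T-\xi_NR_T)v_k}{v_k^*R_Tv_k}\ge\frac{1-2\varepsilon-K_2\sqrt\varepsilon}{1+\varepsilon}\,\Gamma(\log T).\tag{26}$$

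For spherical rows, write $z_n^*=\sqrt T\,y_n/\|y_n\|$. The $k$th quotient in (26) differs from that of the Gaussian rows $y_n^*$ by
$$\sum_nb_n\,\sigma_k^{-1}|v_k^*R_T^{1/2}z_n^*|^2\,\big(\|y_n\|^2/T-1\big).$$
Since $\|y_n\|$ is independent of $z_n$, this is a sum of independent centered terms, and its fourth moment is $O(T^{-2})$. With probability $1-O(1/T)$, all these differences are at most $1=o(\Gamma(\log T))$ in absolute value.

The left side of (26) is at most $\lambda_{\max}(R_T^{-1/2}\hat R_TR_T^{-1/2})-\xi_N$. Decreasing $\varepsilon$ proves Theorem 2.1(ii). ∎

#### 4.1.6. Harmonic analysis estimates

*Proof of Lemma 4.3.* We can write $\Psi(\theta)=\sum_nb_n\sum_{l,l'}A_{ll'}(\zeta_{n,l}\bar\zeta_{n,l'}-\mathbb 1_{l=l'})$. By Wick's formula, $\|\Psi(\theta)\|_2^2\le2\sum|A_{ll'}|^2$. By the definition of $\zeta^\chi$, the $A_{ll'}$ are the Fourier coefficients of $(\chi(x)\chi(y)-\lambda)\,\Omega(x,y)$, where
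$$\Omega(x,y)=\sum_{m\in I}\frac{e^{-\mathrm im\theta}}m\sum_{j=1}^me^{-\mathrm i(j+T-m)x+\mathrm ijy}.$$
Summing over $j$ gives
$$|\Omega(x,y)|=\frac{|\beta(x-\theta)-\beta(y-\theta)|}{|e^{\mathrm ix}-e^{\mathrm iy}|},\qquad\beta(x)=\sum_{m\in I}\frac{e^{\mathrm imx}}m.$$
By Abel summation, $|\beta^{(l)}(x)|\lesssim M^l/(1+M|x|)$ for $l=0,1,2$. We use the bound on $\beta'$ when $|x-y|\le1/M$, and the bound on $\beta$ otherwise. This gives
$$|\Omega(x,y)|^2\lesssim\kappa_M(x-y)\big(\kappa_M(x-\theta)+\kappa_M(y-\theta)\big).$$
Parseval's identity and symmetry in $x,y$ prove (8) for $\Psi$. For $\Psi'$, the function $\beta$ is replaced by $\beta'$, which costs a factor $M$.

In the situation of (9), take $\lambda=1$. The factor $|\chi(x)\chi(y)-1|$ is at most $1$, and it vanishes when $|x-\theta|$ and $|y-x|$ are less than $\tau/4$. So the integral in (8) is $O(1/(M\tau))$. Cutting $I$ into dyadic pieces and summing the square roots gives (9). ∎

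*Proof of Lemma 4.6.* Put
$$\tilde p_r=\sum_{2^r\le m<2^{r+1}}m^{-2}f(1/m)F_m,\qquad\tilde g=\sum_{r\ge0}\tilde p_r.$$
We have $F_m(\theta)\lesssim m\min(1,(m\theta)^{-2})$ and $|F_m'(\theta)|\lesssim m^2\min(1,(m\theta)^{-2})$ for $0<\theta\le\pi$. With (4), these give
$$\tilde p_r(\theta)\lesssim f(\theta)\min\big((2^r\theta)^{a_1},(2^r\theta)^{a_2-2}\big),$$
$$\sum_r|\tilde p_r'(\theta)|\lesssim f(\theta)\sum_{m\ge1}\min\big((m\theta)^{a_1},(m\theta)^{a_2-2}\big)\lesssim\frac{f(\theta)}\theta.$$
In particular $\tilde g$ is continuous away from $0$. It is positive because $F_1=1$. As $\theta\downarrow0$,
$$\frac{\tilde g(\theta)}{f(\theta)}=\sum_{m\ge1}\frac{f(1/m)}{f(\theta)}\,\frac{\sin^2(m\theta/2)}{m^3\sin^2(\theta/2)}\longrightarrow4\int_0^\infty y^{a-3}\sin^2(y/2)\,dy\in(0,\infty).$$
Indeed this is a Riemann sum in $y=m\theta$, and dominated convergence applies by A4 and (4).

Thus $\varphi=f/\tilde g$ is bounded above and below. Fix $\omega''\in(\omega(f),\omega')$. Every point, including $0$, lies in an open arc on which $\operatorname{ess\,sup}\varphi\le\omega''\operatorname{ess\,inf}\varphi$. Take a finite cover by such arcs, and combine their essential suprema with a continuous partition of unity. After symmetrization, we get an even continuous function lying between $\varphi$ and $\omega''\varphi$ almost everywhere. By uniform approximation, there is a positive even trigonometric polynomial $P$ with $\varphi\le P\le\omega'\varphi$ almost everywhere. The polynomials $p_r=P\tilde p_r$ have the required properties. ∎

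*Proof of Lemma 4.7.* Let $M=2^j$, $\delta=\max(|\theta|,1/M)$, and
$$d\Pi=\kappa_M(x-\theta)\kappa_M(y-x)\,dx\,dy.$$
This measure has bounded mass. Choose $q>1$ with $qa_2<1$, and put $\Phi=g^q$. By (4) and (20),
$$\Phi(x)\lesssim\Phi(\delta)\ \text{ for }|x|\ge\delta/2,\qquad\int_{|x|\le\delta}\Phi\lesssim\delta\,\Phi(\delta),\qquad\Phi(1/M)\lesssim M\delta\,\Phi(\delta).$$
For $|x|<\delta/2$ we have $\kappa_M(x-\theta)\lesssim1/(M\delta^2)\le1/\delta$. Splitting the integral at $|x|=\delta/2$ shows that $(\kappa_M*\Phi)(\theta)\lesssim\Phi(\max(|\theta|,1/M))$ for every $\theta$. We use this for the integral in $y$, and split the integral in $x$ in the same way:
$$\int\Phi(x)\Phi(y)\,d\Pi\lesssim\Phi(\delta)^2+\frac{\Phi(1/M)\,\delta\,\Phi(\delta)}{M\delta^2}\lesssim\Phi(\delta)^2.\tag{27}$$
By Hölder's inequality and (8) with $\lambda=0$,
$$\|\psi_{I_j}^{\sqrt g}(\theta)\|_2+M^{-1}\|(\psi_{I_j}^{\sqrt g})'(\theta)\|_2\lesssim g(\delta),\qquad\|\psi_{I_j}(\theta)\|_2+M^{-1}\|\psi_{I_j}'(\theta)\|_2\lesssim1.$$
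Since $g(\delta)\lesssim g(\theta)$ and $|g_j'(\theta)|\lesssim g(\theta)/|\theta|$, the bound on $\rho_j'$ follows. If $s\le1$, then $g(\delta)+g_j(\theta)\lesssim g(\theta)s^{a_1}$ by (4) and (20), and the bound on $\rho_j$ follows too.

Let now $s>1$, so that $\delta=|\theta|$. Consider the set where $|x-\theta|$ and $|y-x|$ are at most $|\theta|/(4\sqrt s)$. On it, the derivative bound in (20) gives $|\sqrt{g(x)g(y)}-g(\theta)|\lesssim g(\theta)s^{-1/2}$. Its complement has $\Pi$-measure $O(s^{-1/2})$. By (8) with $\lambda=g(\theta)$, Hölder's inequality and (27),
$$\|\psi_{I_j}^{\sqrt g}(\theta)-g(\theta)\psi_{I_j}(\theta)\|_2^2\lesssim g(\theta)^2s^{-(1-1/q)/2}.$$
Finally, $0\le g(\theta)-g_j(\theta)\lesssim g(\theta)s^{-a_1}$ by (20). The lemma holds with $\alpha=\min(a_1,(1-1/q)/4)$. ∎

### 4.2. Proof of Proposition 2.3

We return to the normalization $C_N=I$, and put $\delta_T=\sqrt{2\log T/N}$. By (5), $\Gamma_N(\log T)\sim\delta_T$ and $\Gamma_N(1)=o(\delta_T)$. Fix $\varepsilon\in(0,1)$.

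For $R\in\mathcal U_T$, the matrix $G$ of Section 4.1.4 satisfies
$$(1+\eta_T)^{-1}R\preceq G\preceq(1+\varepsilon)(1-\eta_T)^{-1}R.$$
We showed there that (24) holds for the model with covariance $(1+\eta_T)^{-1}R$. Taking $p=1$, we see that the risk of $\hat R_T$ is at most $((1+\varepsilon)(1+4\varepsilon)+o(1))\delta_T$, uniformly on $\mathcal U_T$.

For the lower bound, let $\delta=(1-\varepsilon)\delta_T$, and let $\mathcal A$ be as in (25). Put $P_k=v_kv_k^*$ in the complex case and $P_k=2\operatorname{Re}(v_kv_k^*)$ in the real case. These are mutually orthogonal Toeplitz projections. Since $f_0I\preceq R_T$, the matrices
$$R^{(s)}=R_T+f_0\delta\sum_{k\in\mathcal A}s_kP_k,\qquad s\in\{-1,1\}^{\mathcal A},$$
belong to $\mathcal U_T$. Suppose that the loss of $\tilde R$ at $R^{(s)}$ is less than $\delta/((1+\varepsilon)(1+\delta))$. Then $|v_k^*(\tilde R-R^{(s)})v_k|<f_0\delta$ for all $k\in\mathcal A$, so each $s_k$ is the sign of $\operatorname{Re}v_k^*(\tilde R-R_T)v_k$. It suffices to show that, for uniformly distributed $s$, the best probability of recovering $s$ tends to $0$.

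A Gaussian sample with covariance $R^{(s)}$ can be produced from a sample $(y_n)$ with covariance $I+\delta\sum s_kP_k$. One multiplies it by $\sqrt{f_0}$ and adds independent noise with covariance $R_T-f_0I$. We may therefore suppose that $(y_n)$ is observed. Its likelihood factorizes over $k$, and the Bayes rule chooses $s_k=1$ when
$$\frac1N\sum_n|v_k^*y_n|^2>\frac{1-\delta^2}{2\delta}\log\frac{1+\delta}{1-\delta}.$$
This threshold is at most $1$. So the rule makes errors independently for different $k$, each with probability at least
$$\frac12\,\mathbb P\Big(\frac1N\sum_n(\mathcal E_n-1)>\frac\delta{1-\delta}\Big)\ge\frac12\,T^{\varepsilon-1}.$$
The last inequality is Lemma 4.2(c) with $t=(1-\varepsilon)\log T$, because for large $T$
$$\Gamma_N(t-1-\log t)\ge(\sqrt{1-\varepsilon}-o(1))\,\delta_T>\frac{\delta}{1-\delta}.$$
Hence $s$ is recovered with probability at most $(1-T^{\varepsilon-1}/2)^{cT}\to0$. The minimax risk is thus at least $\big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\big)\delta_T$. Letting $\varepsilon\to0$ completes the proof. ∎
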